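# Optimal Dimension-Free Convergence Orders near a Minimizer with Diagonal Hessian: $\sqrt2$ for Deterministic and $\sqrt[4]{5}$ for Randomized Gradient-Based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's mini-batch quasi-Newton method is designed for functions whose Hessian at the minimizer is a diagonal matrix plus $\alpha$ times the all-ones matrix. We determine how fast any gradient-based method can converge near such a minimizer. The functions are strongly convex with Lipschitz Hessian, and $\alpha\ge0$ and bounds on the diagonal are known. For deterministic methods we find the worst-case number of gradient evaluations up to an additive constant, for every dimension $n\ge2$ and every accuracy. The optimal order is $\sqrt2$ until the error is polynomially small in $n$, and the golden ratio afterwards. A safeguarded version of Jahn's inner iteration attains both orders. For $\alpha=0$, randomization raises the optimal dimension-free order to exactly $\sqrt[4]5$. The lower bounds allow unlimited memory and computation, whereas the optimal methods need $O(n)$ storage and operations per gradient.

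**Keywords.** Lower bounds; Order of convergence; Quasi-Newton methods; Randomized algorithms.

**2020 Mathematics Subject Classification.** 90C53, 90C60, 90C06.

## 1. Introduction

When the number of variables is very large, a quasi-Newton method can afford only a simple Hessian model. On each mini-batch, Jahn [1] uses the matrices $\operatorname{diag}(\lambda_1,\dots,\lambda_n)+\alpha\mathbf 1$, where $\mathbf 1$ is the all-ones matrix and the $\lambda_k$ solve the secant equation. He proves superlinear convergence under the assumptions that the iterates converge and that these matrices approach the Hessian [1, Cor. 4.1]. The Hessian must then have the model structure at the limit, though not elsewhere. No order of convergence is given.

Our aim is to find the best rate that this structure permits, including its dependence on the dimension. We consider one fixed objective, such as a mini-batch objective, which is strongly convex with Lipschitz Hessian. We assume a start near the minimizer, a known $\alpha\ge0$, and known bounds on the diagonal (Assumption 2.1).

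Put $\ell:=\ln(1/\varepsilon)$, $m:=\min\{\ell,\ln n\}$ and $\varphi:=(1+\sqrt5)/2$. We prove that the best deterministic method needs
$$\frac{\ln m}{\ln\sqrt2}+\frac{\ln(\ell/m)}{\ln\varphi}+O(1)\tag{1.1}$$
gradients in the worst case to locate the minimizer within distance $\varepsilon$. For $\alpha=0$ and $\ln n\ge\ell^{3/2}$, the best randomized method needs
$$\frac{\ln\ell}{\ln\sqrt[4]5}+O(1)\tag{1.2}$$
gradients, and this number suffices in every dimension. The $O(1)$ terms are bounded independently of $n$, $\alpha$ and $\varepsilon$. Thus no deterministic refinement of Jahn's iteration has a dimension-free order above $\sqrt2\approx1.414$, while randomization gives $\sqrt[4]5\approx1.495$ for $\alpha=0$.

Componentwise secant quotients also appear in the multivariate spectral gradient method of Han, Yu, and Guan [2], which extends the approach of Barzilai and Borwein [3]. The closest recent work known to us is by Li and Yuan [4]. They analyze clipped quotients and determine the minimax error with which one secant pair identifies the diagonal of a weakly coupled quadratic. Their convergence guarantees are linear. Our bounds concern an entire adaptive sequence of evaluations of a nonquadratic function.

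The order $\varphi$ of the scalar secant method is classical. Brent, Winograd, and Wolfe [5] determined maximal orders for smooth scalar equations. Lower bounds proportional to $\ln\ln(1/\varepsilon)$ for convex minimization were given by Nemirovsky and Yudin [6] and by Arjevani, Shamir, and Shiff [7]. A bound up to a constant factor does not determine the order, which is encoded in that factor. We use the resisting-oracle principle of these works and the averaging principle of Yao [8].

Estimating a diagonal with random sign vectors is due to Bekas, Kokiopoulou, and Saad [9], following Hutchinson's trace estimator. Sadiev et al. [10] use it for preconditioning. Reusing a difference approximation over several steps is also classical; see Brent [11]. Our randomized method combines these two devices with a secant correction. We are not aware of earlier versions of (1.1) or (1.2).

Section 2 contains the setting and two auxiliary lemmas. Section 3 presents the algorithms, and Section 4 proves their convergence. Section 5 gives the matching lower bounds.

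## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|||\cdot|||$ for the spectral norm, and $B(z,\rho)$ for a closed ball. The unit vectors are $e_k$, and $e:=(1,\dots,1)^{\mathsf T}$, so that $\mathbf 1=ee^{\mathsf T}$. Absolute values, signs and inequalities of vectors are componentwise, with $\operatorname{sign}0:=1$.

**Assumption 2.1.** Let $n\ge2$, $\alpha\ge0$, $\kappa>1$ and $0<r\le\exp(-30\kappa)$ be given. The function $f\in C^2(\mathbb R^n)$ satisfies
$$\nabla^2f(x)\succeq I,\qquad |||\nabla^2f(x)-\nabla^2f(y)|||\le\|x-y\|\quad\text{for all }x,y\in\mathbb R^n.$$
Its minimizer $\bar x$ satisfies $\|\bar x\|\le r$ and
$$\nabla^2f(\bar x)=D+\alpha\mathbf 1,\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_k\in[1,\kappa].$$

The constants equal to 1 are normalizations, and we have not optimized the bound on $r$.

A *method* knows $n,\alpha,\kappa,r$ and an accuracy $\varepsilon\in(0,1/2]$. It evaluates $\nabla f$ exactly at points $x^0,\dots,x^{N-1}$ and returns $x^N$. Each point may depend arbitrarily on the preceding gradients. A *randomized method* also uses a random seed, and its rules are measurable.

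Let $N_{\rm det}$ be the least $N$ for which a deterministic method guarantees $\|x^N-\bar x\|\le\varepsilon$ for every $f$ satisfying Assumption 2.1. Define $N_{\rm ran}$ likewise, with success probability at least $2/3$ for every $f$. Constants in $O(\cdot)$ depend only on $\kappa$ and $r$.

The remainder $q(x):=\nabla f(x)-(D+\alpha\mathbf 1)(x-\bar x)$ satisfies
$$\|q(x)\|\le\tfrac12\|x-\bar x\|^2,\qquad q\text{ is }\rho\text{-Lipschitz on }B(\bar x,\rho).\tag{2.1}$$

The following two lemmas are of a standard type. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$.

**Lemma 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $W$ be diagonal with entries in $[1,2]$. Let $P$ be a polynomial of degree at most two with*
$$|P(z)|\le\beta\rho^3,\qquad\|\nabla P(z)\|\le\beta\rho^2,\qquad|||\nabla^2P|||\le\beta\rho.$$
*Then the second and third derivatives of $\chi(\|W(x-z)\|^2/\rho^2)P(x)$ have operator norms at most $C_0\beta\rho$ and $C_0\beta$. The third derivative vanishes outside the shell $\rho/2\le\|W(x-z)\|\le\rho$.*

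*Proof.* The support lies in $B(z,\rho)$. There, for $i\le3$, the $i$-th derivatives of the two factors are bounded by absolute multiples of $\rho^{-i}$ and $\beta\rho^{3-i}$. The product rule gives the bounds. Outside the shell the function is locally equal to $P$ or to 0. □

For $W=I$ we denote this function by $[P]_{z,\rho}$.

For a function $F$ on $\{-1,1\}^n$, let $\partial_iF(u):=\frac12(F(u)-F(u^{(i)}))$, where $u^{(i)}$ is $u$ with its $i$-th sign reversed.

**Lemma 2.2.** *If $u$ is uniform on $\{-1,1\}^n$, $F$ is real-valued, and $a\in\mathbb R^n$, then*
$$\mathbb E\big[(a^{\mathsf T}u)^2F^2\big]\le4\|a\|^2\Big(\mathbb EF^2+\sum_i\mathbb E(\partial_iF)^2\Big).$$

*Proof.* Expand $F=\sum_S\hat F(S)\prod_{i\in S}u_i$. The bracket on the right equals $Z:=\sum_S(|S|+1)\hat F(S)^2$. The coefficient of $(a^{\mathsf T}u)F$ at $S$ is
$$\sum_{i\in S}a_i\hat F(S\setminus\{i\})+\sum_{i\notin S}a_i\hat F(S\cup\{i\}).$$
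By the Cauchy–Schwarz inequality, the squares of the two sums are at most $|S|\sum_{i\in S}a_i^2\hat F(S\setminus\{i\})^2$ and $\|a\|^2\sum_{i\notin S}\hat F(S\cup\{i\})^2$. Summed over $S$, each of these is at most $\|a\|^2Z$. Parseval's identity completes the proof. □

## 3. The Algorithms

For two points $x,x'$, the quotients of [1, Rem. 3.2] are
$$\sigma_k(x,x'):=\frac{\big(\nabla f(x')-\nabla f(x)-\alpha\mathbf 1(x'-x)\big)_k}{x'_k-x_k}.$$
We set $\sigma_k:=1$ if the denominator vanishes.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

(a) *If $\lambda_k$ is the projection of $\sigma_k(x,x')$ onto a closed interval containing $d_k$, then*
$$|\lambda_k-d_k|\,|x'_k-x_k|\le|q_k(x)|+|q_k(x')|.$$

(b) *Let $\Lambda$ be diagonal with entries in $[1,\kappa]$, and let $p:=x-(\Lambda+\alpha\mathbf 1)^{-1}\nabla f(x)$. Then*
$$(\Lambda+\alpha\mathbf 1)(p-\bar x)=w:=(\Lambda-D)(x-\bar x)-q(x).\tag{3.1}$$
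*Hence $\|p-\bar x\|\le\|w\|$. For $\alpha=0$ we also have $|p-\bar x|\le|w|$.*

*Proof.* For $x'_k\ne x_k$ we have $(\sigma_k-d_k)(x'_k-x_k)=q_k(x')-q_k(x)$, and projection does not increase the distance to $d_k$. This gives (a). Part (b) follows from the definition of $q$ and from $\Lambda+\alpha\mathbf 1\succeq I$. □

Let $\Lambda(x,x')$ be the diagonal matrix of the quotients projected onto $[1,\kappa]$, and put
$$Q(x,x'):=x'-\big(\Lambda(x,x')+\alpha\mathbf 1\big)^{-1}\nabla f(x').$$
With $F_0:=1$, $F_1:=2$ and $F_{j+1}:=F_j+F_{j-1}$, define
$$t_0:=t_1:=\kappa r,\qquad t_{j+1}:=14\kappa t_{j-1}^2,\qquad\tau_j:=\frac{(3n)^{-F_j}}{60n^{3/2}}.$$

**Algorithm 3.1.** (deterministic safeguarded method)

*Phase I.* Set $x^0:=0$, $p^1:=-(I+\alpha\mathbf 1)^{-1}\nabla f(0)$ and $j:=1$. While $t_j>\max\{\varepsilon,\tau_1\}$, set
$$x^j:=p^j+\frac{t_j}{\sqrt n}\operatorname{sign}(p^j-x^{j-1}),\qquad p^{j+1}:=Q(x^{j-1},x^j),\qquad j:=j+1.$$

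*Phase II.* Restart the numbering, with $p^0$ and $p^1$ both equal to the last $p^j$. Set $x^0:=p^0+2\tau_0e$ and $j:=1$. While $\tau_j>\varepsilon$, set
$$x^j:=p^j+2\tau_je,\qquad p^{j+1}:=Q(x^{j-1},x^j),\qquad j:=j+1.$$

*Output:* $p^j$.

**Algorithm 3.2.** (randomized method for $\alpha=0$)

Set $x:=0$ and $t:=r$. While $t>\varepsilon$, perform the following cycle.

1. Set $T:=\ln(1/t)$ and $\delta:=Tt$. Draw $u$ uniformly from $\{-1,1\}^n$.
2. Set $\Lambda=\operatorname{diag}(\lambda_k):=\Lambda(x,\,x+tn^{-2}u)$.
3. Set $x':=x-\Lambda^{-1}\nabla f(x)$ and $x'':=x'-\Lambda^{-1}\nabla f(x')$.
4. Let $\lambda'_k$ be the projection of $\sigma_k(x',x'')$ onto $[1,\kappa]\cap[\lambda_k-\delta,\lambda_k+\delta]$.
5. Set $x^+:=x''-\operatorname{diag}(\lambda'_k)^{-1}\nabla f(x'')$. Replace $(x,t)$ by $(x^+,T^4t^5)$.

*Output:* $x$.

**Remark 3.1.**

(a) Apart from its initialization, Algorithm 3.1 is the unit-step inner iteration of [1] with projected quotients and shifted evaluation points. The shifts keep the denominators away from zero.

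(b) A cycle of Algorithm 3.2 uses four gradients.

(c) By the Sherman–Morrison formula (see [1, Cor. 3.1]), both algorithms need $O(n)$ storage and operations per gradient.

## 4. Convergence Results

### 4.1. The Deterministic Method

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 3.1 returns a point within distance $\varepsilon$ of $\bar x$ after at most $\log_{\sqrt2}m+\log_\varphi(\ell/m)+O(1)$ gradient evaluations.*

*Proof.* Write $\xi^j:=x^j-\bar x$ and $q^j:=q(x^j)$. Let $\Lambda_j$ be the diagonal matrix used to compute $p^{j+1}$, and let $w^{j+1}:=(\Lambda_j-D)\xi^j-q^j$.

*Phase I.* Since $14\kappa^2r\le1/2$, the $t_j$ are nonincreasing and
$$14\kappa t_j\le2^{-2^{\lfloor j/2\rfloor}}.\tag{4.1}$$
We show by induction that $\|w^j\|\le t_j$. This implies $\|p^j-\bar x\|\le t_j$ and $\|\xi^j\|\le2t_j$. At the start, $\|\xi^0\|\le2t_0$ and $\|w^1\|\le(\kappa-1)r+r^2/2\le t_1$.

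Assume the claim up to $j$. By (3.1), the vector
$$\alpha\mathbf 1(p^j-\bar x)=w^j-\Lambda_{j-1}(p^j-\bar x)$$
has norm at most $(\kappa+1)t_j$. Its components are equal, so each has modulus at most $(\kappa+1)t_j/\sqrt n$. Rearranging (3.1) gives
$$D\xi^{j-1}=-\Lambda_{j-1}(p^j-x^{j-1})-\alpha\mathbf 1(p^j-\bar x)-q^{j-1}.$$
The step $s:=x^j-x^{j-1}$ satisfies $|s|=|p^j-x^{j-1}|+t_je/\sqrt n$. Therefore $|\xi^{j-1}|\le(\kappa+1)|s|+|q^{j-1}|$, and so
$$|\xi^j|\le(\kappa+2)|s|+|q^{j-1}|.$$
Proposition 3.1(a) now yields
$$|w^{j+1}|\le(\kappa+2)\big(|q^j|+|q^{j-1}|\big)+(\kappa-1)|q^{j-1}|+|q^j|.$$
Both remainders have norm at most $2t_{j-1}^2$. Hence $\|w^{j+1}\|\le(6\kappa+8)t_{j-1}^2\le t_{j+1}$.

By (4.1) and $\ln(1/\tau_1)=O(\ln n)$, Phase I uses at most $\log_{\sqrt2}m+O(1)$ gradients. If $\varepsilon\ge\tau_1$, the proof is complete.

*Phase II.* Here $\varepsilon<\tau_1$, so $m=\ln n$. We show that $\|p^j-\bar x\|\le\tau_j$, which holds for $j=0,1$. If it holds for $i\in\{j-1,j\}$, then
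$$\tau_ie\le\xi^i\le3\tau_ie,\qquad\|q^i\|\le\tfrac92n\tau_i^2.$$
Since $\tau_j\le\tau_{j-1}/6$, we have $|x^j-x^{j-1}|\ge\tau_{j-1}e/2$. Proposition 3.1(a) gives $|||\Lambda_j-D|||\le18n\tau_{j-1}$. Thus
$$\|w^{j+1}\|\le54n^{3/2}\tau_{j-1}\tau_j+\tfrac92n\tau_j^2\le60n^{3/2}\tau_{j-1}\tau_j=\tau_{j+1}.$$
As $\tau_j\le n^{-F_j}$ and $F_j\ge\varphi^j$, this phase uses at most $\log_\varphi(\ell/\ln n)+O(1)$ gradients. □

### 4.2. The Randomized Method

In high dimension, some entries estimated in step 2 of Algorithm 3.2 may be inaccurate. The remainder $q(x')$ depends on the same random vector and could be concentrated on exactly those entries. Lemma 2.2 controls this dependence without a factor involving $n$.

**Theorem 4.2.** *Let Assumption 2.1 hold with $\alpha=0$. Algorithm 3.2 uses at most $4\log_5\ell+O(1)$ gradients. With probability at least $0.98$, its output is within distance $\varepsilon$ of $\bar x$.*

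*Proof.* Consider a cycle that starts with $\|x-\bar x\|\le t\le r$, so that $T\ge30\kappa$. We show that
$$\mathbb P\big(\|x^+-\bar x\|>T^4t^5\big)\le15\kappa^2/T^2.\tag{4.2}$$
Let $\xi,\xi',\xi''$ be the errors of $x,x',x''$, and let $q,q',q''$ be the remainders at these points.

*The inaccurate entries.* The matrix $M:=\nabla^2f(x)-D$ has norm at most $t$. By Taylor's formula, the quotients in step 2 are
$$\sigma_k=d_k+u_k(Mu)_k+\omega_k(u),\qquad|\omega_k|\le t/(2n).\tag{4.3}$$
In particular, $|\lambda_k-d_k|\le|(Mu)_k|+t$. Let $\mathcal B:=\{k:|\lambda_k-d_k|>\delta\}$. Each row of $M$ has norm at most $t$, so Hoeffding's inequality gives
$$\mathbb P(k\in\mathcal B)\le2\exp\big(-(T-1)^2/2\big)\le t^8.$$

The vector $v:=\kappa|\xi|+|q|$ does not depend on $u$, and $\|v\|\le2\kappa t$. By Markov's inequality, its restriction to $\mathcal B$ satisfies
$$\|v_{\mathcal B}\|\le Tt^5\tag{4.4}$$
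except with probability $4\kappa^2/T^2$. Proposition 3.1(b) gives $|\xi'|\le v$, and $|\xi'_k|\le\delta|\xi_k|+|q_k|$ for $k\notin\mathcal B$. Hence (4.4) implies
$$\|\xi'\|\le R:=2Tt^2.$$

*The dependence of $q'$ on $u$.* Let $\Pi$ be the projection onto $B(0,R)$, and let $F(u)$ be the remainder at $\bar x+\Pi\xi'(u)$. Then $\|F\|\le R^2/2$, and $F=q'$ whenever (4.4) holds. By (2.1), $\|\partial_iF\|\le R\|\partial_i\xi'\|$.

The modulus of $\partial_i\big(u_k(Mu)_k\big)$ is $|M_{ki}|$ for $i\ne k$, and $|\sum_{l\ne k}M_{kl}u_l|$ for $i=k$. Thus (4.3) gives $\sum_i\mathbb E(\partial_i\sigma_k)^2\le5t^2$. Moreover, $\xi'_k=\xi_k-(\nabla f(x))_k/\lambda_k$, where $|\nabla f(x)|\le v$ and $1/\lambda_k$ is a 1-Lipschitz function of $\sigma_k$. It follows that
$$\sum_i\mathbb E\|\partial_iF\|^2\le R^2\cdot20\kappa^2t^4\le R^4.$$
Apply Lemma 2.2 to each component of $F$ and the corresponding row of $M$. This gives
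$$\mathbb E\|(\Lambda-D)F\|^2\le8t^2\big(\tfrac14R^4+R^4\big)+\tfrac12t^2R^4\le11t^2R^4.$$
Consequently, except with probability $11/T^2$,
$$\|(\Lambda-D)F\|\le\delta R^2.\tag{4.5}$$

*The last step.* Assume (4.4) and (4.5). We have
$$|\xi''_k|\le|\lambda_k-d_k|\,|\xi'_k|+|q'_k|.\tag{4.6}$$
Hence $\|\xi''\|\le\delta R+\kappa Tt^5+R^2/2\le2\delta R$, and $\|q''\|\le2\delta^2R^2\le\delta R^2$.

Let $k\notin\mathcal B$. The interval in step 4 contains $d_k$, and $|\lambda'_k-d_k|\le2\delta$. From (4.6) and $\delta\le1/2$ we obtain $|\xi''_k|\le2\delta|x''_k-x'_k|+2|q'_k|$. Proposition 3.1(a) then gives
$$|\lambda'_k-d_k|\,|\xi''_k|\le6\delta|q'_k|+|q''_k|.$$
For $k\in\mathcal B$ we have $|\lambda'_k-d_k|\le\min\{\kappa,2|\lambda_k-d_k|\}$, so (4.6) gives
$$|\lambda'_k-d_k|\,|\xi''_k|\le\kappa^2v_k+2|\lambda_k-d_k|\,|q'_k|.$$
By Proposition 3.1(b) and $\delta R^2=4T^3t^5$,
$$\|x^+-\bar x\|\le7\delta R^2+\kappa^2Tt^5\le29T^3t^5\le T^4t^5.$$
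This proves (4.2).

The successive values of $T$ satisfy $T_{i+1}=5T_i-4\ln T_i\ge4T_i$. The failure probabilities therefore sum to at most $16\kappa^2/T_0^2<0.02$. Since $\sum_i(\ln T_i)/T_i<\infty$, the ratio $T_i/5^i$ is bounded away from zero. Thus $\log_5\ell+O(1)$ cycles suffice. □

## 5. Lower Bounds

Throughout this section, $\theta:=\min\{\kappa-1,1\}/3$.

### 5.1. Deterministic Methods

**Theorem 5.1.** *For all parameters in Assumption 2.1,*
$$N_{\rm det}\ge\log_{\sqrt2}m+\log_\varphi(\ell/m)-O(1).$$
*This remains true if every evaluation also returns the function value.*

*Proof.* Put $K:=36\kappa^2/\theta$ and $c:=1/(C_0K)$. Choose $\delta\in(0,1/(2K)]$ with $\delta^2/c\le\min\{\theta,r\}/3$.

Set $\nu_{-1}:=2$ and $\nu_0:=3$. For $j=0,1,\dots$, set $\nu_{j+1}:=2\nu_{j-1}$ as long as
$$n\ge j+(j+3)\delta^{-2\nu_{j-1}}.\tag{5.1}$$
Let $J$ be the first $j$ at which (5.1) fails, and set $\nu_{j+1}:=\nu_j+\nu_{j-1}$ for $j\ge J$. The radii $\rho_j:=\delta^{\nu_j}/c$ satisfy $\rho_{j+1}\le\delta\rho_j$ and
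$$\rho_{j+1}=c\rho_{j-1}^2\quad(j<J),\qquad\rho_{j+1}=c\rho_{j-1}\rho_j\quad(j\ge J).$$

Fix a method. We construct functions $f_j$ satisfying Assumption 2.1, with minimizers $z^j$, such that:

- on $f_j$ the method produces $x^0,\dots,x^j$, and $\|x^j-z^j\|\ge2\rho_j$;
- $\|z^j-z^{j-1}\|\le K\rho_j$ for $j\ge1$;
- on $B(z^j,\rho_{j-1})$ the function $f_j$ is quadratic, with Hessian $D_j+\alpha\mathbf 1$ and $D_j$ diagonal.

Let $f_0$ be a quadratic with $D_0=(1+\theta)I$ whose minimizer $z^0$ is the one of the points $\pm2\rho_0e_1$ farther from $x^0$.

Given $f_j$, write $z:=z^j$, $\rho:=\rho_{j-1}$ and $H:=D_j+\alpha\mathbf 1$. For $i<j$,
$$\|x^i-z\|\ge2\rho_i-K\sum_{l>i}\rho_l\ge\rho_i\ge\rho.$$
Thus every term $[P]_{z,\rho}$ vanishes to first order at $x^0,\dots,x^{j-1}$. Let $y:=x^j$ if $\|x^j-z\|<\rho$. Otherwise let $y$ be any point with $\|y-z\|=\rho$. In both cases $2\rho_j\le\|y-z\|\le\rho$.

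We shall construct two functions $f',f''$ that agree to first order with $f_j$ at $x^0,\dots,x^{j-1}$, and with each other at $x^j$. Their minimizers $z',z''$ will satisfy
$$\|z'-z''\|\ge4\rho_{j+1},\qquad z',z''\in B(z,K\rho_{j+1}).\tag{5.2}$$
The method then produces the same $x^{j+1}$ on both functions. We take as $f_{j+1}$ the one whose minimizer is farther from $x^{j+1}$.

*Case $j\ge J$.* Set
$$f':=f_j,\qquad f'':=f_j+\big[\tfrac12(x-y)^{\mathsf T}\Delta(x-y)\big]_{z,\rho},$$
where $\Delta$ is diagonal with entries $\pm8\kappa\rho_{j+1}/\|y-z\|$. Then $|||\Delta|||\le4\kappa c\rho$, and $w:=\Delta(y-z)$ has norm $8\kappa\rho_{j+1}$. By averaging over the signs, we can choose them so that $(e^{\mathsf T}w)^2\le\|w\|^2$. The projection of $w$ onto $e^\perp$ then has norm at least $\|w\|/\sqrt2$.

We have $z'=z$ and $(H+\Delta)(z''-z)=w$. Projecting this equation onto $e^\perp$ removes the term with $\alpha$. Hence $\|w\|/(\sqrt2\kappa)\le\|z''-z\|\le\|w\|$, which gives (5.2).

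*Case $j<J$.* Let $\Pi$ be the orthogonal projection onto the span of $x^0,\dots,x^j,y,z$. Since $\sum_k\|\Pi e_k\|^2\le j+3$, condition (5.1) provides an index $k$, not chosen at an earlier step, with $\|\Pi e_k\|\le c\rho$. Put $v:=e_k-\Pi e_k$ and $\eta:=K\rho_{j+1}/2$. Define
$$\begin{aligned}f'&:=f_j-\big[\eta(x_k-z_k)\big]_{z,\rho},\\ f''&:=f'+\tfrac\theta2(v^{\mathsf T}x)^2+\big[\tfrac\theta2(x-y)^{\mathsf T}(e_ke_k^{\mathsf T}-vv^{\mathsf T})(x-y)\big]_{z,\rho}.\end{aligned}$$
The required first-order agreement holds because $v$ is orthogonal to $x^0,\dots,x^j$.

Since $v^{\mathsf T}y=0$, we have $f''=f'+\frac\theta2(x_k-y_k)^2$ on $B(z,\rho/2)$. With $H'':=H+\theta e_ke_k^{\mathsf T}$, this gives
$$z'-z=\eta H^{-1}e_k,\qquad z''-z'=-\theta(z'_k-y_k)(H'')^{-1}e_k.$$
For $u:=e_k-e_l$ with $l\ne k$, the Cauchy–Schwarz inequality gives $(H^{-1})_{kk}\ge1/(u^{\mathsf T}Hu)\ge1/(2\kappa)$. The same bound holds for $H''$. Also,
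$$|y_k-z_k|=|(\Pi e_k)^{\mathsf T}(y-z)|\le c\rho^2=\rho_{j+1}.$$
Therefore
$$\|z''-z'\|\ge\frac\theta{2\kappa}\Big(\frac\eta{2\kappa}-\rho_{j+1}\Big)\ge4\rho_{j+1}.$$
Both points are within $\eta+\theta(\eta+\rho_{j+1})\le2\eta$ of $z$, which gives (5.2).

*Admissibility.* In both cases, the sum of the bracketed polynomials satisfies Lemma 2.1 with $\beta=Kc=1/C_0$. In the second case this uses $|||e_ke_k^{\mathsf T}-vv^{\mathsf T}|||\le2c\rho$.

The balls of radius $\rho_j$ about $z'$ and $z''$ lie in the interior of $B(z,\rho/2)$. So the shells of different steps are disjoint, and all third derivatives have norm at most 1. The cut-off terms change the Hessian by at most $\sum_{i\ge-1}\rho_i\le\theta$ in total, and the other added terms are convex. Hence the Hessians are $\succeq I$, and the stationary points $z',z''$ are the global minimizers.

Each diagonal entry is raised by $\theta$ at most once and is otherwise changed by at most $\theta$ in total. It therefore stays in $[1,\kappa]$. Finally, $\|z^j\|\le3\rho_0\le r$.

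*Counting.* A method that succeeds with $N$ evaluations must satisfy $2\rho_N\le\varepsilon$. Hence $\ell=O(\nu_N)$. The recursion gives
$$\nu_N\le5\cdot2^{N/2}(\varphi/\sqrt2)^{\max\{N-J,0\}}.$$
The failure of (5.1) at $J$ gives $\ln n=O(2^{J/2})$, so $J\ge J_0-O(1)$ for $J_0:=\log_{\sqrt2}m$. Thus $\ell=O(\Phi(N))$, where
$$\Phi(s):=2^{s/2}(\varphi/\sqrt2)^{\max\{s-J_0,0\}}.$$
The function $\Phi$ grows by a factor of at least $\sqrt2$ per unit, and it equals $\ell$ at $s=J_0+\log_\varphi(\ell/m)$. The assertion follows. □

### 5.2. Randomized Methods

Against a randomized method, the function must be drawn before the evaluations are made. We build it from nested quadratic pieces. Each piece perturbs the whole diagonal slightly and adds noise on a small random set of coordinates. At a point that makes substantial progress, this noise hides the curvature of the coordinates that matter next. A point that makes little progress may reveal curvature, but it costs an evaluation.

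**Theorem 5.2.** *For the parameters in Assumption 2.1 with $\alpha=0$ and $\ln n\ge\ell^{3/2}$,*
$$N_{\rm ran}\ge4\log_5\ell-O(1).$$

*Proof.* We may assume that $\varepsilon$ is small in terms of $\kappa$ and $r$.

*Step 1: A random function.* Put $c:=1/(2C_0)$ and $b_a:=2^{-(a+a_0)^3}$ for $a\ge0$. Here $a_0$ is a sufficiently large integer depending only on $\kappa$ and $r$. In particular, we require $\sum_ab_a\le\min\{\theta,r\}/100$.

Let $A$ be the largest integer with $b_A\ge16\varepsilon$. For $1\le a\le A$, put
$$n_a:=(b_{a+1}\cdots b_{A+1})^{-8},\qquad\eta_a:=cb_a^2/\sqrt{n_a}.$$
Since $\ln n_1=O(\ell^{4/3})$, we have $n\ge n_1$. Let $S_0:=\{1,\dots,n\}$. *Level* $a$ consists of the following objects, each drawn with fresh randomness:

- a uniformly chosen subset $S_a\subset S_{a-1}$ of size $n_a$;
- a diagonal matrix $\Sigma_a$ of independent uniform signs;
- a vector $\zeta^a$ that vanishes outside $S_a$ and has independent entries, uniform on $[-\eta_a,\eta_a]$, on $S_a$;
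- a radius $\rho_a$, uniform among the powers of two in $[b_{a+1},b_a/8]$.

Level 0 consists only of $\rho_0$. There are at least $(a+a_0)^2$ choices for $\rho_a$. Define
$$G_0(x):=(1+\theta)x,\qquad G_a(x):=(I+cb_a\Sigma_a)G_{a-1}(x)+\zeta^a.\tag{5.3}$$
Then $G_a(x)=D_a(x-z^a)$ for some $z^a$, where $D_a=(1+\theta)\prod_{i\le a}(I+cb_i\Sigma_i)$ has diagonal entries in $[1,1+2\theta]$. Let $P_a$ be the quadratic with $\nabla P_a=G_a-G_{a-1}$ and $P_a(z^{a-1})=0$. Set
$$f(x):=\frac{1+\theta}2\|x\|^2+\sum_{a=1}^A\chi\Big(\frac{\|G_{a-1}(x)\|^2}{\rho_{a-1}^2}\Big)P_a(x).$$

Since $\|\zeta^a\|\le cb_a^2$, downward induction in (5.3) shows that
$$\|G_a(x)\|\le b_a/8\quad\Longrightarrow\quad\|G_i(x)\|\le b_{i+1}/4<\rho_i/2\ \text{ for all }i<a.\tag{5.4}$$
Thus each summand is supported where all earlier cut-off factors equal 1, and the shells are disjoint. Lemma 2.1 applies to each summand with $\beta=2c$. As in Section 5.1, the Hessian of $f$ is 1-Lipschitz and $\succeq I$. By (5.4), $\nabla f=G_A$ near $z^A$, and $\|z^a\|\le r$ for all $a$. Hence $f$ satisfies Assumption 2.1 with $\bar x=z^A$.

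The *depth* of $x$ is the least $a<A$ with $\|G_a(x)\|>\rho_a/2$, or $A$ if there is none. For $a<A$, (5.4) implies:

- (D1) The depth exceeds $a$ if and only if $\|G_a(x)\|\le\rho_a/2$.
- (D2) If the depth is at most $a$, then $x$ and the levels $0,\dots,a+1$ determine $\nabla f(x)$.
- (D3) If the depth is $a$ and $\|G_a(x)\|\ge\rho_a$, then $\nabla f(x)=G_a(x)$.
- (D4) Every point within distance $\varepsilon$ of $\bar x$ has depth $A$.

Since $\prod_i(1-cb_i)\ge1/2$, we also have
$$|G_i(x)_k|\ge\tfrac12|G_a(x)_k|\quad\text{for }i\ge a\text{ and }k\notin S_{a+1}.\tag{5.5}$$

*Step 2: The information given to the method.* By averaging over the seed, it suffices to treat a deterministic method that succeeds on this random $f$ with probability at least $2/3$. Outside the unit ball, $\nabla f=G_0$ is known and no point is a successful output. We may therefore assume that all $N+1$ points of the method lie in the unit ball.

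We process these points in order and disclose more than their gradients. The disclosed data form the *record*. Between points, it has the following two properties.

- (R1) The record determines a *frontier* $a$, a *hidden level* $h\le a+1$, an index set $U$, a point $X$ with $\|X\|\le1$, and $Y=G_a(X)$. It also determines $S_a$, all $\Sigma_i$ with $i\le a$ and $i\ne h$, and the entries of $\Sigma_h$ outside $U$.
- (R2) Given the record, the entries $s_k$ of $\Sigma_h$ with $k\in U$ are independent uniform signs. Apart from $\Sigma_h$, the levels beyond $a$ have their original law given $S_a$, and they are independent of these signs and of the lower levels.

A *restart from $a$* discloses all levels up to $a+2$. It sets $h:=a+3$, $U:=\{1,\dots,n\}$ and $X:=0$, and moves the frontier to $a+2$. This establishes (R1) and (R2). We begin with a restart from 0.

Let $x$ be the next point, and let the frontier be $a\le A-3$. We first *open* level $a+1$: we disclose $S_{a+1}$, then $\Sigma_{a+1}$ unless $h=a+1$, and then $Y':=G_{a+1}(x)$.

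Because $G_a(x)=Y+D_a(x-X)$, for $k\in U$ we have
$$Y'_k=\mu_k(s_k)+\zeta^{a+1}_k,$$
where the two numbers $\mu_k(\pm1)$ are known before $Y'$ is disclosed. We replace $U$ by
$$\{k\in U\cap S_{a+1}:|Y'_k-\mu_k(s)|\le\eta_{a+1}\text{ for both }s=\pm1\}$$
and disclose the entries of $\Sigma_h$ outside this new set. The pairs $(s_k,Y'_k)$ are conditionally independent over $k$. For a retained index, the observed $Y'_k$ has the same density under both signs. By Bayes' rule, the retained signs are still independent and uniform.

Next we disclose $\rho_{a+1}$ and distinguish two cases.

- If $\|Y'\|>\rho_{a+1}/2$, we restart from $a$. By (D1) and (D2), the record then determines $\nabla f(x)$.
- Otherwise we *advance*. We disclose the levels $i=a+2,a+3,\dots$ completely, each with $\rho_i$ last, and compute $G_i(x)$ from (5.3). We stop when $\|G_i(x)\|>\rho_i/2$ or $i=A$. By (D1), this $i$ is the depth of $x$. It becomes the frontier, and we set $X:=x$ and $Y:=G_i(x)$. These levels are independent of the hidden signs, so (R1) and (R2) persist.

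*Step 3: Four unlikely events.*

(E1) *An advance ends at some $i<A$ with $\|G_i(x)\|<\rho_i$.*

The value $G_i(x)$ is known before $\rho_i$ is disclosed, and at most one power of two $\rho$ satisfies $\rho/2<\|G_i(x)\|<\rho$. Thus (E1) has probability at most $\sum_{i\ge1}(i+a_0)^{-2}\le1/a_0$. We stop the process if (E1) occurs or the frontier exceeds $A-3$. Until then, by (D3), the record determines all gradients and hence the next point.

(E2) *After some opening, $|S_{a+1}\setminus U|>n_{a+1}/4$.*

At an opening we have
$$|\mu_k(1)-\mu_k(-1)|\le w_k:=4\big(|Y_k|+2|x_k-X_k|\big).$$
The vector $w$ is known before $S_{a+1}$ is drawn, and $\|w\|\le32$. An index of $U\cap S_{a+1}$ is discarded with probability at most $w_k/(2\eta_{a+1})$. So the expected fraction of $S_{a+1}$ that is newly discarded is at most
$$\frac1{n_a}\sum_{k\in S_a}\frac{w_k}{2\eta_{a+1}}\le\frac{16}{\sqrt{n_a}\,\eta_{a+1}}=\frac{16b_{a+1}^2}c\le b_{a+1}.$$
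Passing to a uniform subset preserves expected fractions, and a restart resets the fraction outside $U$ to zero. Hence, with $i$ the level reached so far,
$$|S_i\setminus U|/n_i+\sum_{l>i}b_l$$
is a nonnegative supermartingale. By the maximal inequality, (E2) has probability at most $4\sum_lb_l$.

(E3) *At some opening, more than $n_{a+1}/4$ indices $k\in S_{a+1}$ have $|Y'_k|<\eta_{a+1}/8$.*

Condition on $x$, $S_{a+1}$, $\Sigma_{a+1}$ and $G_a$. These inequalities are then independent events, each of probability at most $1/8$. Hoeffding's inequality gives the bound $\exp(-n_{a+1}/32)$ for this opening.

To define the last event, consider an advance from $a$ to $a'$ at whose opening neither (E2) nor (E3) occurs. The record then determines
$$\mathcal K:=\{k\in U\setminus S_{a+2}:|Y'_k|\ge\eta_{a+1}/8\},$$
and $|\mathcal K|\ge n_{a+1}/4$ because $n_{a+2}\le n_{a+1}/4$. By (5.5), $|G_i(x)_k|\ge\eta_{a+1}/16$ for $k\in\mathcal K$ and $i\ge a+1$. On the other hand, $\|G_{a'-1}(x)\|\le\rho_{a'-1}/2\le b_{a'-1}/16$. Therefore
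$$b_{a'-1}\ge\tfrac c2\,b_{a+1}^2.\tag{5.6}$$

Let $\tilde x$ be the next point. Since $h\le a'$, for $k\in\mathcal K$ the component $G_{a'}(\tilde x)_k$ takes one of the two values
$$g_\pm=Y_k+(1\pm cb_h)\omega_k$$
according to the sign $s_k$, where $\omega_k$ is determined by the record. The identity $(1+cb_h)g_--(1-cb_h)g_+=2cb_hY_k$ shows that $\max|g_\pm|\ge cb_h|Y_k|$. By (R2), the events
$$|G_{a'}(\tilde x)_k|\ge cb_h\eta_{a+1}/16\qquad(k\in\mathcal K)\tag{5.7}$$
are conditionally independent, each of probability at least $1/2$.

(E4) *After some such advance, (5.7) holds for fewer than $|\mathcal K|/4$ indices.*

Hoeffding's inequality again gives the bound $\exp(-n_{a+1}/32)$ for this advance. Each level is opened at most once, so the four events have total probability at most
$$\frac1{a_0}+4\sum_lb_l+2\sum_{a=1}^A\exp(-n_a/32)<\frac12.$$

Assume from now on that none of them occurs. Then (5.5) and (5.7) give $\|G_i(\tilde x)\|\ge c^2b_hb_{a+1}^2/128$ for all $i\ge a'$. Consequently, two consecutive advances $a\to a'\to a''$ satisfy
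$$b_{a''-1}\ge\tfrac{c^2}8\,b_h\,b_{a+1}^2.\tag{5.8}$$

*Step 4: Growth of the frontier.* Put $\psi(a):=(a+a_0+24)^3$. We first show that, for $a_*\le a$ and $\iota\in\{0,1\}$,
$$b_{a'-1}\ge\tfrac{c^2}8\,b_{a+3}^2\,b_{a_*+3}^{\,\iota}\quad\Longrightarrow\quad\psi(a')\le2\psi(a)+\iota\,\psi(a_*).\tag{5.9}$$
Let $g(s):=\big(2(a+a_0+s)^3+\iota(a_*+a_0+s)^3\big)^{1/3}$. For large $a_0$, taking logarithms in the hypothesis gives $a'+a_0-1\le g(4)$. Moreover, $g'(s)\ge g(s)/(a+a_0+s)\ge2^{1/3}>5/4$. Hence $g(24)\ge a'+a_0+24$, which proves (5.9).

Divide the process into *runs*, each consisting of one restart and the advances that follow it. Consider a run that begins with a restart from $a_*$, so that $h=a_*+3$ throughout the run. Let $y_k\psi(a_*)$ be the value of $\psi$ at the frontier after its $k$-th member.

The restart gives $y_1\le(26/24)^3<\sqrt[4]5$. Combining (5.9) with (5.6) for the first advance, and with (5.8) for the later ones, we obtain
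$$y_2\le2,\qquad y_3\le3,\qquad y_{k+2}\le2y_k+1\quad(k\ge2).$$
Thus $y_4\le5$ and $y_5\le7$, so $y_k\le5^{k/4}$ for $k\le5$. Since $2y+1\le\sqrt5\,y$ for $y\ge5$, induction gives $y_k\le5^{k/4}$ for every $k$.

Multiply these bounds over the runs, counting the initial restart and the $N+1$ points. Every frontier $a$ that is reached satisfies
$$\psi(a)\le5^{(N+2)/4}\psi(0).$$
Suppose that the right side is less than $\psi(A-2)$. Then the frontier never exceeds $A-3$, and all points are processed. The depth of the output is at most the final frontier, so by (D4) the method fails. This happens with probability greater than $1/2$, a contradiction. Therefore
$$5^{(N+2)/4}\psi(0)\ge\psi(A-2)\ge(A+1+a_0)^3>\log_2\frac1{16\varepsilon},$$
which is the assertion. □

Combining Theorems 4.1, 4.2, 5.1 and 5.2 gives the main result.

**Corollary 5.1.** *Under Assumption 2.1, $N_{\rm det}$ is given by (1.1). In particular, for every $\alpha\ge0$,*
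$$\sup_{n\ge2}N_{\rm det}=\log_{\sqrt2}\ln\frac1\varepsilon+O(1).$$
*For $\alpha=0$ and $\ln n\ge\ell^{3/2}$, $N_{\rm ran}$ is given by (1.2). In particular, for $\alpha=0$,*
$$\sup_{n\ge2}N_{\rm ran}=\log_{\sqrt[4]5}\ln\frac1\varepsilon+O(1).$$

## Conclusion

Under Assumption 2.1, two inexpensive safeguards make the inner iteration of [1] optimal among all deterministic first-order methods, up to a bounded number of evaluations. Its dimension-free order $\sqrt2$ cannot be raised by storing more secant pairs or full matrices. For $\alpha=0$, one random probe in every four gradients raises this order to $\sqrt[4]5$, and no randomized method using only gradients does better.

These are local worst-case statements in exact arithmetic. They do not cover the unmodified iteration's convergence or the stochastic outer loop of [1]. The optimal randomized complexity remains open for $\alpha>0$ and for dimensions below the range of Theorem 5.2.
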